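# Sparse Grids Are Optimal for Non-Adaptive Data Discovery, up to a Constant Factor per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that answers each query with the distance to its closest data point can be copied by its users. For $c$-separated points in an $n$-dimensional box of side $L$ under the $\ell_p$ norm, Altiparmak et al. use a fixed grid of $(\Theta(n^{1/p}L/c))^n$ probes. We determine how far this can be improved when scores are exact, all probes are chosen in advance, and a bound $N$ on the number of points is known. Fix $1\le p<\infty$, and assume $L\ge64c$, $N\ge8n$, and also $N\ge n\ln n$ if $p=1$. Let $m=\min\{n,\ln(N/n)\}$. The optimal number of probes is $(\Theta(\Phi L/c))^n$, where $\Phi=m^{1/p}$ for $p\ge2$ and $\Phi=(m\ln(en/m))^{1/p}$ for $p<2$. The lower bound holds for randomized strategies, and a deterministic sparse grid attains it. In the same range of $N$, the smallest $\ell_p$ Voronoi cell in a $c$-separated set of at most $N$ points has volume $(\Theta(c/\Phi))^n$.

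## 1 Introduction

Many collections of feature vectors can be reached only through a similarity search. Both their users and their owners need to know how many queries it takes to extract the data. Altiparmak et al. [1], following [2], distinguish two interfaces.

- **Reply Model.** A query is answered with the data points closest to it.
- **Score Model.** A query is answered only with its distance to the closest data point.

For the Score Model, the General Probe Algorithm of [1] queries a grid of spacing $\min\{c/4,\ c/(2n^{1/p})\}$, where $c$ is the separation of the data. The grid is *non-adaptive*: it can be submitted in one batch, and it serves every database. Its spacing ensures that each data point has a probe within distance $c/4$. No matching lower bound is given.

Later work has mostly concerned the Reply Model. Black and So [3], sharpening an observation in [4], recover $N$ points with $O(N)$ times the kissing number of the norm many adaptive queries. On the Boolean cube, Prabhu and Woodruff [5] show that non-adaptive strategies need $2^{\Omega(n)}$ queries, and Black, Roy and Soriano [6] give a randomized one with $O(4^N\log N)$ queries. These results do not determine the cost of non-adaptive probing in a box.

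A useful probe need not be near a data point. It only has to lie in that point's Voronoi cell, and a cell with few neighbors is large. For $p=2$ this follows from the volume bound of Carl and Pajor [7] and Gluskin [8] for polytopes with few facets (see also [9]). For other $p$ the cells need not be convex, and for $p<2$ the answer turns out to have a different form. Put

$$m=\min\{n,\ln(N/n)\},\qquad \Lambda=\begin{cases}\ln(en/m),&1\le p<2,\\ 1,&p\ge2,\end{cases}\qquad \Phi=(m\Lambda)^{1/p}.$$

Under the assumptions in the abstract, our contributions are the following.

- Every non-adaptive strategy, even a randomized one, needs $(\Omega(\Phi L/c))^n$ probes.
- A fixed sparse grid discovers the database with $(O(\Phi L/c))^n$ probes. For $N=n^2$ this improves on [1] by a factor $n^{(1/p-o(1))n}$. For $N\ge ne^n$, only a constant factor per dimension can be saved.
- The smallest Voronoi cell has volume $(\Theta(c/\Phi))^n$. We know of no earlier such estimate for $p\ne2$.
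- For $p<2$ and $N$ polynomial in $n$, uniform grids are far from optimal.

The lower bound surrounds a data point with others that hide it, as in [5]. Its new ingredient is a set of dense neighbors, which produces the factor $\Lambda$. The upper bound uses the sparse grids of Smolyak [10] and the partial coloring method of discrepancy theory [11, 12].

## 2 Methods

Throughout, $\|\cdot\|$ is the $\ell_p$ norm, $N\ge8n$ and $L\ge64c$. The letters $C$ and $\gamma$ denote positive constants that depend only on $p$ and may change from line to line. Implied constants also depend only on $p$.

A *database* is a nonempty set $Y\subset[0,L]^n$ of at most $N$ points with pairwise distances at least $c$. A probe $q\in\mathbb R^n$ returns the score $\min_{y\in Y}\|q-y\|$. A *non-adaptive strategy* knows $n,p,N,L,c$ and chooses all its probes, possibly at random, before seeing any score. For every database $Y$, it must output $Y$ with probability at least $2/3$.

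For the lower bounds we scale so that $c=1$. A *screen* is a nonempty set $Z\subset[-16,16]^n\setminus\{0\}$ of fewer than $N$ points such that $Z\cup\{0\}$ is 1-separated. Its *cell* is

$$V(Z)=\{x:\|x\|\le\|x-z\|\text{ for all }z\in Z\}.$$

**Lemma 1.** *For every screen $Z$, a non-adaptive strategy needs at least $(L/2)^n/(3\operatorname{vol}V(Z))$ probes.*

*Proof.* Choose $y$ uniformly in $[L/4,3L/4]^n$. Let the database be $y+Z$ or $y+(Z\cup\{0\})$, with probability $1/2$ each. The two give the same scores unless some probe lies in $y+V(Z)$. With $T$ probes, this event has probability $P\le T\operatorname{vol}V(Z)/(L/2)^n$. The strategy succeeds with probability at most $(1+P)/2$, so $P\ge1/3$. ∎

Volumes will be estimated by

$$\operatorname{vol}\{x\in\mathbb R^k:\|x\|^p\le n\sigma^p\}\le e^n\int_{\mathbb R^k}e^{-\|x\|^p/\sigma^p}dx\le e^n(2\sigma)^k.\tag{1}$$

Sections 2.1 and 2.2 construct screens with small cells. Sections 2.3 to 2.5 develop the matching strategy.

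### 2.1 Hiding a Data Point in Any $\ell_p$ Norm

We begin with the standard product construction. Let $b=\lceil m/8\rceil$, so that $b\le m$, and either $b=1$ or $b\le m/4$. Split the coordinates into $\lceil n/b\rceil\le2n/b$ blocks, all of size $b$ except possibly a smaller last one. Write $x_B$ for the restriction of $x$ to a block $B$.

For $r\in\{1/2,1\}$, an *$r$-net* of a block is a maximal $r$-separated subset of its unit sphere. Every unit vector of the block is at distance less than $r$ from the net. The net has at most $5^b$ points by comparison of volumes, and two points if $b=1$. In either case it has at most $\sqrt{N/n}$ points, since $2<\sqrt8$ and $5^{m/4}\le e^{m/2}$.

**Lemma 2.** *There is a screen whose cell has volume at most $(Cm^{-1/p})^n$.*

*Proof.* Take the union of the 1-nets of all blocks, with zeros in the other coordinates. Points from different blocks are at distance $2^{1/p}$, and there are at most $n\sqrt{N/n}<N$ points. So this is a screen.

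If $\|x_B\|\ge1$, a net point $v$ nearest to $x_B/\|x_B\|$ satisfies $\|x_B-v\|<(\|x_B\|-1)+1$. Hence every $x$ in the cell has $\|x_B\|<1$ for all $B$, and so $\|x\|^p\le2n/b$. Now apply (1). ∎

### 2.2 Exploiting Dense Neighbors When $p<2$

Shrinking the nets would shrink the cell, but it would violate the separation. We restore the separation by adding a vector with many tiny coordinates to each net point. For $p<2$, a probe hardly notices this vector unless many of its own coordinates are tiny, and such probes occupy little volume.

**Lemma 3.** *Let $1\le p<2$, and assume $N\ge n\ln n$ if $p=1$. There is a screen whose cell has volume at most $(C/\Phi)^n$.*

*Proof.* Let $R=n/b$, so that $\Lambda\le1+\ln R$. If $R$ is at most a constant $R_0=R_0(p)$, Lemma 2 suffices. We therefore assume that $R$, and hence $n$, is large. Put $\varepsilon=1/\ln R$ and $h=4n^{-1/p}$.

*The screen.* For $p>1$ let $\Delta=\{\varepsilon^{1/p}\}$. For $p=1$ let $\Delta$ consist of the powers of two in $[\varepsilon,16]$, so that $|\Delta|\le5+\log_2\ln n$. In both cases $2|\Delta|<\sqrt{N/n}$.

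Consider all triples $(B,v,\delta)$, where $B$ is a block, $v$ belongs to its $1/2$-net, and $\delta\in\Delta$. There are fewer than $N/2$ triples. Their number is also at most $n|\Delta|5^{n/R}<e^{n/8}/2$.

Assign a vector $w\in\{-1,1\}^n$ to each triple, so that any two vectors agree in at least $n/4$ coordinates and disagree in at least $n/4$. This can be done greedily, since by Hoeffding's inequality each vector excludes a fraction at most $2e^{-n/8}$ of the cube.

For each triple, put into $Z$ the two points that equal $\delta v$ on $B$ and $\pm hw$ outside $B$. Two points of $Z$ differ by $2h$ in at least $n/4-2b\ge n/8$ coordinates, so their distance is at least 1. Each point has norm at least $h(n-b)^{1/p}\ge1$. Thus $Z$ is a screen.

*The cell.* Define

$$\pi(a)=\tfrac12\big(|a+h|^p+|a-h|^p\big)-|a|^p,\qquad \Pi(x)=\sum_i\pi(x_i).$$

Convexity of $|t|^p$ and concavity of $t^{p/2}$ give

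$$0\le\pi(a)\le(a^2+h^2)^{p/2}-|a|^p\le\min\{h^p,\ h^2|a|^{p-2}\}.\tag{2}$$

Let $x\in V(Z)$. Averaging $\|x\|^p\le\|x-z\|^p$ over the two points of a triple gives $\|x_B\|^p-\|x_B-\delta v\|^p\le\Pi(x)$. If $\rho=\|x_B\|\ge\delta$, some $v$ satisfies $\|x_B-\delta v\|\le\rho-\delta/2$, and the left side is then at least $\rho^{p-1}\delta/2$. So for every block $B$ and every $\delta\in\Delta$,

$$\|x_B\|<\delta\qquad\text{or}\qquad\delta\|x_B\|^{p-1}\le2\Pi(x).\tag{3}$$

Let $\tau=R^{1/(2p)}$, let $k$ be the number of coordinates with $|x_i|\le\tau h$, and put $\xi=1+k/(\varepsilon n)$. Since $\tau^{p-2}\le\varepsilon$ for large $R$, (2) gives

$$\Pi(x)\le4^p\min\{1,\ k/n+\tau^{p-2}\}\le4^p\min\{1,\varepsilon\xi\}.$$

For $p>1$, (3) now yields $\|x_B\|\le\varepsilon^{1/p}(32\xi)^{1/(p-1)}$. For $p=1$, apply (3) with the least power of two exceeding $8\min\{1,\varepsilon\xi\}$. This yields $\|x_B\|\le16\varepsilon\xi$. Summing over the blocks, in both cases

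$$\|x\|^p\le n\sigma^p,\qquad \sigma=C\xi^{\beta}(\varepsilon/b)^{1/p},$$

where $C\ge1$ and $\beta>0$ depend only on $p$.

*The volume.* Fix $k$. Choose the $k$ small coordinates and apply (1) to the others. The corresponding part of the cell has volume at most

$$2^n(2\tau h)^ke^n(2\sigma)^{n-k}=(4e\sigma)^n(\tau h/\sigma)^k.$$

For large $R$ we have $\tau h/\sigma\le4R^{-1/(2p)}(\ln R)^{1/p}\le R^{-1/5}$. The last factor is therefore at most $e^{-n(\xi-1)/5}$. The function $\xi^\beta e^{-(\xi-1)/5}$ is bounded on $\xi\ge1$, and there are $n+1$ values of $k$. Hence $\operatorname{vol}V(Z)\le(C(b\ln R)^{-1/p})^n$. Finally, $b\ln R\ge m\Lambda/16$. ∎

### 2.3 A Partial Rounding Method

To find a probe in a given cell, we must choose $n$ coordinates subject to $N$ constraints. Independent random choices would lose $\ln N$, whereas we can afford only $\ln(N/n)$.

The next lemma is a nonlinear form of partial coloring. Its proof adapts the exponential potential and trace argument of Levy, Ramadas and Rothvoss [13]. The use of concavity to pay for fluctuations follows Bansal, Dadush and Garg [14]. Lemmas 4, 5 and 6 assume $m=\ln(N/n)$.

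**Lemma 4.** *Let $t\ge0$, $\kappa>0$ and $k\le n2^{-t}$, and let $I_1,\dots,I_k$ be compact intervals. For $j\le N$ let $G_j(u)=\sum_ig_{ji}(u_i)$, where $g_{ji}$ is continuous and $e^{\kappa g_{ji}}$ is concave on $I_i$. For every $u^0\in\prod I_i$ there is $u\in\prod I_i$, with at most $n2^{-t-1}$ coordinates interior to their intervals, such that*

$$G_j(u)\le G_j(u^0)+30(m+t)/\kappa\quad\text{for all }j.$$

*Proof.* If $k\le n2^{-t-1}$, take $u=u^0$. If $k\le2$, move each coordinate to its nearer endpoint. This at most doubles a positive concave function, so $G_j$ grows by at most $2\ln2/\kappa$.

Otherwise put $\lambda=\ln(32N/k)\le6(m+t)$ and $H_j=\kappa(G_j-G_j(u^0))/5$. The set

$$\mathcal K=\Big\{u\in\prod I_i:\ \sum_je^{H_j(u)}\le N,\ \ H_j(u)\le\lambda\text{ for all }j\Big\}$$

is compact and contains $u^0$. Let $u$ be a point of $\mathcal K$ of largest Euclidean norm, and let $A$ be its set of interior coordinates. It suffices to show that $|A|\le k/2$. Suppose not.

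Supporting lines of $e^{\kappa g_{ji}}$ at $u_i$ give vectors $a_j\in\mathbb R^A$ such that, for small $v\in\mathbb R^A$,

$$H_j(u+v)-H_j(u)\le\tfrac15\sum_i\ln(1+a_{ji}v_i)\le\tfrac15\langle a_j,v\rangle.$$

Let $\mu_j=e^{H_j(u)}$ and $M=\sum_j\mu_ja_ja_j^{\mathsf T}$, and let $D$ be the diagonal part of $M$. Expanding the first bound gives

$$\sum_je^{H_j(u+v)}\le\sum_j\mu_j+\tfrac15\Big\langle\sum_j\mu_ja_j,v\Big\rangle+\tfrac1{50}v^{\mathsf T}(M-5D)v+o(\|v\|_2^2).$$

If some $D_{ii}=0$, let $v=e_i$. Moving along $\pm v$ increases no $H_j$.

Otherwise $D^{-1/2}MD^{-1/2}$ is positive semidefinite with trace $|A|$. Thus $v^{\mathsf T}Mv\le4v^{\mathsf T}Dv$ on a subspace of dimension at least $3|A|/4>k/32+1$. At most $Ne^{-\lambda}=k/32$ indices $j$ have $H_j(u)=\lambda$. Choose $v\ne0$ in the subspace, orthogonal to their vectors $a_j$ and to $\sum_j\mu_ja_j$.

In either case $u+\alpha v$ and $u-\alpha v$ lie in $\mathcal K$ for small $\alpha>0$. One of them has larger Euclidean norm than $u$, a contradiction. ∎

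For linear constraints we recover a form of the lemma of Lovett and Meka [12].

**Lemma 5.** *Let $t,\kappa,k,I_i,u^0$ be as in Lemma 4, let $d_i$ be the length of $I_i$, and let $a_{ji}$ be real numbers. There is $u\in\prod I_i$ with at most $n2^{-t-1}$ interior coordinates such that*

$$\sum_ia_{ji}(u_i-u_i^0)\le\kappa\sum_ia_{ji}^2d_i^2+60(m+t)/\kappa\quad\text{for all }j\le N.$$

*Proof.* Consider an entry $a$ whose interval $[l,r]$ has length $d$. If $\kappa|a|d>1$, put $g=0$. Otherwise put $g(u)=au+\kappa a^2(u-l)(r-u)$. Then $|g'|\le2|a|$ and $-g''=2\kappa a^2$, so $e^{\kappa g/2}$ is concave. In both cases $a(u-u^0)\le g(u)-g(u^0)+\kappa a^2d^2$. Apply Lemma 4 with $\kappa/2$. ∎

### 2.4 Rounding to a Sparse Grid

The *level* of a dyadic rational is the least $\ell\ge0$ for which it lies in $2^{-\ell}\mathbb Z$. For real $x,z$, let $F(x,z)=|x|^p-|x-z|^p$. Considering separately the cases where $|z|$ does and does not exceed a large multiple of $|x|$ gives

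$$F(x,z)\le C|x|^p-|z|^p/2.\tag{4}$$

If $X$ is a sum of independent variables with values in $[0,1]$, then $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence

$$\Pr[X<\mathbb EX/2-r]\le e^{-r}.\tag{5}$$

Let $\omega(z)=|z|^p$ for $p\ge2$, and $\omega(z)=\min\{z^2,|z|^p\}$ for $p<2$.

**Lemma 6.** *Let $y,z_1,\dots,z_N\in\mathbb R^n$ and $J\subseteq\{1,\dots,n\}$. There are dyadic rationals $q_i$, $i\in J$, whose levels sum to at most $Cn$, such that $x_i=q_i-y_i\in[-2,2]$ and*

$$\sum_{i\in J}F(x_i,z_{ji})\le Cm-\gamma\sum_{i\in J}\omega(z_{ji})\quad\text{for all }j.$$

*Proof.* All sums over $i$ run over $J$. Below, $\theta\in(0,1]$ is a small constant chosen at the end, and until then $C$ and $\gamma$ do not depend on it.

**Case $p>1$.** By (4), there is a constant $C_0$ such that $F(x,z)\le-|z|^p/4$ whenever $|x|\le2$ and $|z|>C_0$. Such entries satisfy the claim term by term, so we replace them by zero.

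Put $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$. Taylor's formula gives

$$F(x,z)=p\psi(x)z-p(p-1)z^2\int_0^1(1-t)|x-tz|^{p-2}dt\le p\psi(x)z-\gamma z^2(|x|+|z|)^{p-2}.\tag{6}$$

The inequality is immediate for $p\le2$. For $p>2$ it follows from homogeneity and compactness.

*Step 1: moving away from zero.* Let $g_{ji}(u)=pz_{ji}u-\theta z_{ji}^2|u|^{3/2}$. On $[-4^{-t},4^{-t}]$ this function is continuously differentiable, with $|g_{ji}'|\le C|z_{ji}|$, and $-g_{ji}''\ge\frac34\theta2^tz_{ji}^2$ away from zero. So $e^{\kappa g_{ji}}$ is concave there for $\kappa=\gamma\theta2^t$.

Start from $u=0$. In round $t=0,1,\dots$, apply Lemma 4, with this interval and this $\kappa$, to the coordinates with $|u_i|<4^{-t}$. Afterwards at most $n2^{-t-1}$ coordinates have $|u_i|<4^{-t}$, and the others never move again. The process ends at a vector $u^*$ with $0<|u_i^*|\le1$ and

$$\sum_i\log_4\frac1{|u_i^*|}\le\sum_{t\ge0}n2^{-t-1}=n,\qquad \sum_ipz_{ji}u_i^*\le\frac{Cm}\theta+\theta\sum_iz_{ji}^2|u_i^*|^{3/2}.$$

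*Step 2: moving to dyadic points.* Let $x_i^*=\psi^{-1}(u_i^*)$ and $\ell_i=\lceil\log_2(2/|x_i^*|)\rceil$, so that $\sum_i\ell_i\le Cn$. Start from $x=x^*$ with all coordinates active.

In round $t=0,1,\dots$, enclose each active $x_i$ between consecutive points of $2^{-\ell_i-t}\mathbb Z-y_i$. Let $I_i$ be the image of this interval under $\psi$. Apply Lemma 5 to $u_i=\psi(x_i)$, with $a_{ji}=pz_{ji}$ and $\kappa=\theta2^t$. Freeze the coordinates that are now at an endpoint.

If coordinate $i$ freezes in round $t_i$, then $q_i=y_i+x_i$ has level at most $\ell_i+t_i$. Also $\sum_it_i\le\sum_{t\ge1}n2^{-t}=n$.

The intervals of each coordinate are nested, so they stay within distance $|x_i^*|/2$ of $x_i^*$. Consequently $|x_i|\le2$, and $d_i\le C2^{-t}|u_i^*|$ in round $t$. Summing over the rounds and adding the bound of Step 1, we get

$$\sum_ipz_{ji}\psi(x_i)\le\frac{Cm}\theta+C\theta\sum_iz_{ji}^2|u_i^*|^{3/2}.$$

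We have $|u_i^*|^{3/2}\le C(|x_i|+|z_{ji}|)^{p-2}$. For $p\le2$ this holds because $|x_i|+|z_{ji}|\le2+C_0$. For $p>2$ it holds because $|u_i^*|^{3/2}\le|x_i^*|^{p-2}\le|2x_i|^{p-2}$. Thus, for small $\theta$, (6) gives

$$\sum_iF(x_i,z_{ji})\le Cm-\gamma\sum_iz_{ji}^2(|x_i|+|z_{ji}|)^{p-2}.$$

Each term of the last sum is at least $\gamma\,\omega(z_{ji})$, which completes this case.

**Case $p=1$.** Let $W_j=\sum_i\min\{|z_{ji}|^{3/2},|z_{ji}|\}\ge\sum_i\omega(z_{ji})$.

*Step 1: magnitudes.* Choose independent integers $\ell_i\ge0$ with $\Pr[\ell_i\ge t]=2^{-t/2}$. Let $X_j$ be the sum of $|z_{ji}|/2$ over those $i$ with $2^{-\ell_i}\le|z_{ji}|/2\le1$. Then $\mathbb EX_j\ge\frac14\sum_{|z_{ji}|\le2}|z_{ji}|^{3/2}$.

By (5), each event $X_j\ge\mathbb EX_j/2-m$ has probability at least $1-e^{-m}$. These events are increasing in the $\ell_i$. Harris's inequality [15] states that increasing events of independent real variables are positively correlated. So all $N$ events hold with probability at least $(1-e^{-m})^N\ge e^{-2n}$.

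Since $\mathbb E2^{\ell_i/4}<\infty$, we have $\Pr[\sum_i\ell_i>Cn]<e^{-2n}$ for large $C$. An entry with $|z_{ji}|>2$ always has $|z_{ji}|-2^{-\ell_i}\ge|z_{ji}|/2$. We can therefore fix levels with

$$\sum_i\ell_i\le Cn,\qquad\sum_i(|z_{ji}|-2^{-\ell_i})_+\ge W_j/8-m\quad\text{for all }j.$$

*Step 2: signs.* For $u\in[-1,1]$ define

$$U(u,r,z)=u\operatorname{sgn}(z)\min\{|z|,r\}-(|z|-r)_+ .$$

This is nondecreasing in $r\ge0$, and it equals $F(ur,z)$ when $u=\pm1$. Start with $u_i=0$ and $r_i=2^{-\ell_i}$, so that $\sum_iU(u_i,r_i,z_{ji})\le m-W_j/8$.

In round $t=0,1,\dots$, apply Lemma 5 to the active coordinates, with $I_i=[-1,1]$, $a_{ji}=\operatorname{sgn}(z_{ji})\min\{|z_{ji}|,r_i\}$ and $\kappa=\theta2^{t/4}$. Freeze the coordinates at $\pm1$ and halve $r_i$ for the rest.

Active coordinates in round $t$ have $r_i\le2^{-t}$, so $\sum_ia_{ji}^2\le2^{-t/2}W_j$. Over all rounds, $\sum_iU$ grows by at most $C\theta W_j+Cm/\theta$. For small $\theta$, it ends below $Cm-W_j/16$.

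If coordinate $i$ freezes in round $t_i$, then $r_i=2^{-\ell_i-t_i}$, and again $\sum_it_i\le n$. Choose $q_i\in r_i\mathbb Z$ with $u_ix_i\in[0,r_i]$. Then $F(x_i,z_{ji})=U(u_i,|x_i|,z_{ji})\le U(u_i,r_i,z_{ji})$. ∎

Let $\mathcal G_K$ be the *sparse grid* of all points of $\mathbb R^n$ with dyadic coordinates whose levels sum to at most $Kn$. It is periodic under $\mathbb Z^n$. The sum of $4^{-\text{level}}$ over the dyadic rationals in $[0,1)$ is $3/2$, so

$$|\mathcal G_K\cap[0,1)^n|\le4^{Kn}(3/2)^n.\tag{7}$$

**Lemma 7.** *There is $K=K(p)$ with the following property. For all $y,z_1,\dots,z_N\in\mathbb R^n$, there is $q\in\mathcal G_K$ such that $x=q-y$ satisfies $\|x\|_\infty\le2$ and*

$$\|x\|^p-\|x-z_j\|^p\le Cm-\gamma\|z_j\|^p/\Lambda\quad\text{for all }j.$$

*Proof.* If $m=n$, round $y$ to $\mathbb Z^n$ and use (4). Otherwise $m=\ln(N/n)$, and for $p\ge2$ the claim is Lemma 6.

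Let $p<2$. Call an entry *tiny* if $|z_{ji}|^p\le1/\Lambda$. Put each coordinate into a set $S$ independently with probability $1/\Lambda$. We apply (5) with $r=\ln4N$ to $\Lambda$ times the sum on the left below, and Markov's inequality to $|S|$. With positive probability, $|S|\le2n/\Lambda$ and

$$\sum_{i\in S,\ z_{ji}\text{ tiny}}|z_{ji}|^p\ge\frac1{2\Lambda}\sum_{z_{ji}\text{ tiny}}|z_{ji}|^p-\frac{\ln4N}{\Lambda}\quad\text{for all }j.\tag{8}$$

Since $1\le m\le n$, we have $m\Lambda\ge\ln(en)$. Hence $\ln4N=m+\ln4n\le3m\Lambda$.

For $i\in S$, round $y_i$ to level $\lceil2\Lambda\rceil$. These levels sum to at most $6n$, and $|x_i|\le e^{-\Lambda}\le m/n$. Use (4) on $S$ and Lemma 6 on its complement. This gives

$$\|x\|^p-\|x-z_j\|^p\le Cm-\tfrac12\sum_{i\in S}|z_{ji}|^p-\gamma\sum_{i\notin S}\omega(z_{ji}).$$

An entry that is not tiny has $\omega(z_{ji})\ge|z_{ji}|^p/\Lambda$, because $2-p\le p$. The tiny entries are accounted for by (8). ∎

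### 2.5 A Sparse Probing Algorithm

We now measure lengths in units of $s=c/(C_1\Phi)$, where $C_1=C_1(p)\ge1$ is large. Distinct data points then satisfy $\|y'-y\|^p\ge C_1^pm\Lambda$. Apply Lemma 7 to a data point $y$ and the differences $y'-y$, padded with zero vectors. We obtain $q\in\mathcal G_K$ with

$$\|q-y\|_\infty\le2,\qquad\|q-y'\|^p\ge\|q-y\|^p+1\quad\text{for all }y'\in Y\setminus\{y\}.\tag{9}$$

Put $\eta=1/(2p(2^pn+1))$. Since $\|q-y\|^p\le2^pn$, the mean value theorem gives $\|q-y'\|\ge\|q-y\|+2\eta$.

A score does not identify the data point that produced it. In [1], a small score shows that neighboring probes share a data point. Our scores may be large, so we need a different test.

For $\|q-y\|_\infty\le2$, the *test probes* of the pair $(q,y)$ are $q$ and the $2n$ points $q\pm\eta e_i$. If $p=1$, we add one more for each $i$ with $y_i\ne q_i$. It is the first point $q+k\eta e_i$, $k\in\mathbb Z$, whose $i$th coordinate lies strictly beyond $y_i$ as seen from $q_i$. We say that $q$ *confirms* $y$ if the score of every test probe equals its distance to $y$.

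**Algorithm 1.** The Sparse Probe Algorithm

1. Let $Q=\mathcal G_K\cap[-2,L/s+2]^n$.
2. Submit the probes $q+k\eta e_i$ for all $q\in Q$, $i\le n$, and integers $k$ with $|k\eta|\le3$.
3. Output every point that is confirmed by some $q\in Q$.

**Lemma 8.** *Every confirmed point belongs to the database.*

*Proof.* Suppose that $q$ confirms $y$, and let $y'$ be a data point closest to $q$. Put $a=q-y$ and $a'=q-y'$, so that $\|a\|=\|a'\|$. The score of a test probe $q+te_i$ is at most its distance to $y'$. Therefore

$$|a_i'+t|^p-|a_i'|^p\ge|a_i+t|^p-|a_i|^p.\tag{10}$$

For $p>1$, the function $\alpha\mapsto|\alpha+t|^p-|\alpha|^p$ is strictly increasing if $t>0$, as in Theorem 2 of [1], and strictly decreasing if $t<0$. Taking $t=\pm\eta$ gives $a_i'=a_i$.

For $p=1$ this monotonicity is not strict, and the additional probes are needed. If $a_i=0$, taking $t=\pm\eta$ gives $a_i'=0$. If $a_i>0$, taking $t=\eta$ gives $a_i'\ge0$. The additional probe has $t=-r$ with $r>a_i$, and (10) then reads $\min\{a_i',r\}\le a_i$. Thus $0\le a_i'\le a_i$. The case $a_i<0$ is symmetric. Since $\|a'\|=\|a\|$, we conclude that $a'=a$. ∎

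**Theorem 1.** *For $1\le p<\infty$, $N\ge8n$ and $L\ge64c$, Algorithm 1 discovers every database using at most $(C\Phi L/c)^n$ probes.*

*Proof.* By Lemma 8, it outputs only data points. Conversely, let $y$ be a data point and take $q\in Q$ as in (9). The margin $2\eta$ ensures that $y$ is a closest data point to each $q\pm\eta e_i$.

For $p=1$, changing the coordinate $q_i$ to $y_i$ reduces the distance to $y$ by the full length of the move, so the margin does not shrink. The additional test probe lies within $\eta$ of the resulting point. Hence $q$ confirms $y$ in all cases.

By (7), $|Q|\le C^n(L/s+5)^n$. Each point of $Q$ accounts for $O(n^2)\le C^n$ probes. ∎

## 3 Results

The screens and the algorithm give matching bounds.

**Theorem 2.** *Fix $1\le p<\infty$. Let $L\ge64c$ and $N\ge8n$, and also $N\ge n\ln n$ if $p=1$. The least number $T$ of probes used by a non-adaptive strategy satisfies*

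$$(\gamma\Phi L/c)^n\le T\le(C\Phi L/c)^n.$$

*This holds for both deterministic and randomized strategies.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Lemma 1 to the screen of Lemma 2 if $p\ge2$, and to that of Lemma 3 if $p<2$. ∎

The table shows the order of the factor that multiplies $L/c$ in each dimension.

| Bound on the number of points | Grid of [1] | Optimum, $p\ge2$ | Optimum, $p<2$ |
|---|---|---|---|
| $N=8n$ | $n^{1/p}$ | $1$ | $(\ln n)^{1/p}$, for $p>1$ |
| $N=n^2$ | $n^{1/p}$ | $(\ln n)^{1/p}$ | $(\ln n)^{2/p}$ |
| $N\ge ne^n$ | $n^{1/p}$ | $n^{1/p}$ | $n^{1/p}$ |

The same arguments give a purely geometric statement.

**Theorem 3.** *Let $p$ and $N$ be as in Theorem 2. Over all $c$-separated sets of at most $N$ points in $\ell_p^n$, the infimum of the volumes of their Voronoi cells lies between $(\gamma c/\Phi)^n$ and $(Cc/\Phi)^n$.*

*Proof.* Lemmas 2 and 3 give the upper bound. For the lower bound, note that the derivation of (9) does not use the box. So every translate of a cell $V$ meets $s\mathcal G_K$. Averaging over translations in $[0,s)^n$ and using (7) gives $1\le C^ns^{-n}\operatorname{vol}V$. ∎

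For example, the $2n$ neighbors $\pm ce_i$ cut out a cube of volume $c^n$ in every $\ell_p$ norm. For $p\ge2$, a cell with $O(n)$ neighbors can be smaller only by a factor $e^{O(n)}$. For $1<p<2$, it can be smaller by a factor $(\gamma\ln n)^{n/p}$.

Finally, when $p<2$, widening the spacing of the grid in [1] does not reach the optimum.

**Theorem 4.** *Let $1\le p<2$, $N\ge8n$ and $L\ge64c$. If the scores at the points of a uniform grid $g\mathbb Z^n$ determine every database, then $g\le Cc\,n^{1/2-1/p}m^{-1/2}$.*

*Proof.* Let $c=1$. We find a screen and a number $r\le\min\{6,\ Cn^{1/2-1/p}m^{-1/2}\}$ such that no point of the cell has all $|x_i|\ge r$.

If $R=n/b\le R_0$, take the screen of Lemma 2 and $r=b^{-1/p}$.

Otherwise put $r=6n^{1/2-1/p}b^{-1/2}$. Use the construction of Lemma 3 with the single scale $\delta=b^{1/p}r\le6$, for which $N\ge8n$ suffices. If all $|x_i|\ge r$, then a full block has $\|x_B\|\ge\delta$, and by (2),

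$$\delta\|x_B\|^{p-1}\ge br^p>2nh^2r^{p-2}\ge2\Pi(x).$$

By (3), $x$ lies outside the cell.

If $g\ge2r$, choose $y\in[16,L-16]^n$ with every coordinate at distance at least $r$ from $g\mathbb Z$. The databases $y+Z$ and $y+(Z\cup\{0\})$ then have the same scores on the whole grid. ∎

For $p=1$ and $N=n^2$, a uniform grid thus needs at least order $\sqrt{n\ln n}\,L/c$ points per dimension, while the sparse grid needs order $(\ln n)^2L/c$.

## 4 Discussion

Non-adaptive discovery costs the volume of the box divided by the volume of the smallest possible Voronoi cell, up to a constant factor per dimension. With no bound on the size of the database, the probe count of [1] is already optimal in this sense. With a polynomial bound, its factor $n^{1/p}$ can be replaced by a power of $\ln n$. For $N=n^2$, that power doubles as $p$ drops below 2.

For database owners, the lower bound shows that accepting only one batch of queries makes complete discovery exponentially expensive in the worst case. It says nothing about typical data. It also does not apply to adaptive methods, such as the use of query history in [1] or the algorithm of [3].

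We have not determined the constants in the base, the case $N<8n$, or the effect of rounding the scores. For $p=1$ and $8n\le N<n\ln n$, Theorem 1 and Lemma 2 still apply, but they leave a gap of a factor $\Lambda$ per dimension.
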